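\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\remark}{\noindent{\it Remark. }}
\newcommand{\caB}{{\mathcal B}}
\newcommand{\caD}{{\mathcal D}}
\newcommand{\caE}{{\mathcal E}}
\newcommand{\caS}{{\mathcal S}}
\newcommand{\caO}{{\mathcal O}}
\newcommand{\bbD}{{\mathbb D}}
\newcommand{\bbE}{{\mathbb E}}
\newcommand{\bbP}{{\mathbb P}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{thm}{Theorem}
\newtheorem{lma}[thm]{Lemma}

\begin{document}

\title[Monotonicity of the DMPK conductance]{Monotonicity of the mean DMPK conductance in the symmetry index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Dorokhov--Mello--Pereyra--Kumar (DMPK) equation describes a disordered wire with $N$ channels and symmetry index $\beta$. For every $N\geq2$ and every positive length, we prove that the mean conductance is strictly increasing in $\beta\geq1$, and that the conductance increases in the Laplace transform order. In particular, the passage from $\beta=1$ to $\beta=2$, which models a magnetic field, always raises the mean conductance. For $1\leq\beta\leq2$ the conductance per channel also increases with $N$ in the Laplace transform order, and this fails for every $\beta>2$. The proof represents solutions of the backward equation as mixtures of product functions.
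\end{abstract}

\maketitle

\section{Introduction}

Dorokhov \cite{dorokhov} and Mello, Pereyra and Kumar \cite{mpk} modelled a disordered wire with $N$ channels by a transfer matrix that performs a Brownian motion as the wire gets longer. If the length $s$ is measured in mean free paths, the transmission eigenvalues $T_1,\dots,T_N$ obey
\begin{equation}
\label{dmpk}
\begin{split}
\dd T_k={}&\left(-T_k+\frac{2T_k}{\beta N+2-\beta}\Big(1-T_k+\frac{\beta}{2}\sum_{j\neq k}\frac{T_k+T_j-2T_kT_j}{T_k-T_j}\Big)\right)\dd s\\
&+\sqrt{\frac{4T_k^2(1-T_k)}{\beta N+2-\beta}}\,\dd B_k,
\end{split}
\end{equation}
where the $B_k$ are independent Brownian motions. The index $\beta$ equals $1$ for a time-reversal symmetric wire, $2$ if a magnetic field has broken this symmetry, and $4$ for a time-reversal symmetric wire with spin-orbit scattering.

Butz \cite[Theorems 2 and 4]{butz} showed that (\ref{dmpk}) is well posed for every real $\beta\geq1$. There is a unique strong solution from each point of $\{0<T_1<\dots<T_N<1\}$, and also from the ballistic initial condition $T_1=\dots=T_N=1$. In both cases the solution is continuous and lies in that open set for all $s>0$. Unless we say otherwise, the initial condition is the ballistic one. The quantity of main interest is the conductance
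\begin{equation}
g_{N,\beta}(s)=\sum_{k=1}^NT_k(s).
\end{equation}

Its dependence on $\beta$ has been studied in several limits. For fixed $s$ and large $N$, the moment expansion of Mello and Stone \cite{ms} gives
\begin{equation}
\label{weakloc}
\bbE\, g_{N,\beta}(s)=\frac{N}{1+s}+\frac13\Big(1-\frac2\beta\Big)\frac{s^3}{(1+s)^3}+\caO(N^{-1}).
\end{equation}
The first term is Ohm's law, proved by Bachmann, Butz and De Roeck \cite{bbdr}, and the second is the weak localization correction. For $s\gg N$ the conductance decays exponentially, with a localization length proportional to $\beta N+2-\beta$, see \cite{beenakker}. For $N\to\infty$ with $s/N$ fixed, there are formulas for the mean at $\beta=1,2,4$, due to Zirnbauer \cite{zirnbauer} and Brouwer and Frahm \cite{bf}. At finite $N$, the equation with $\beta=2$ was solved by Beenakker and Rejaei \cite{br}, and Wang and Wolfs \cite{ww} recently proved uniform expansions of the mean and variance in that case.

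The asymptotic results suggest that a larger $\beta$ makes a better conductor. We ask whether this is an exact property of (\ref{dmpk}), valid for any number of channels and any length. In particular, does the passage from $\beta=1$ to $\beta=2$ \emph{always} increase the mean conductance? We are not aware of an earlier inequality of this kind.

The comparison lemma of \cite{butz} orders two solutions with the same $\beta$ path by path, and one might try to do the same for different $\beta$. This cannot work. It\^o's formula gives
\begin{equation}
\bbE\sum_{k=1}^N\frac1{T_k(s)}=\frac N2\left(1+e^{2s}\right)
\end{equation}
for all $\beta$, so a coupling that orders all eigenvalues would make them equal. The appropriate notion turns out to be the \emph{Laplace transform order} \cite{shsh}. For nonnegative random variables we write $Y\preceq Y'$ if $\bbE e^{-cY}\geq\bbE e^{-cY'}$ for all $c>0$.

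\begin{thm}
\label{thmbeta}
Let $N\geq2$, $1\leq\beta<\beta'$ and $s>0$. Then
\begin{equation}
\label{meanineq}
\bbE\, g_{N,\beta}(s)<\bbE\, g_{N,\beta'}(s),
\end{equation}
and for every $c>0$
\begin{equation}
\label{laplaceineq}
\bbE\, e^{-cg_{N,\beta}(s)}>\bbE\, e^{-cg_{N,\beta'}(s)}.
\end{equation}
\end{thm}

Integrating (\ref{laplaceineq}) against $c^{q-1}\dd c$ shows that every moment $\bbE g^{-q}$, $q>0$, of the resistance is nonincreasing in $\beta$. Likewise, the formula $\log x=\int_0^\infty(e^{-c}-e^{-cx})\,\dd c/c$ shows that the typical conductance $\exp(\bbE\log g)$ is nondecreasing.

Our method also compares wires with different numbers of channels. The relevant parameters are
\begin{equation}
\label{wsigma}
w=\frac{2-\beta}{\beta N+2-\beta},\hspace{1cm}\sigma=\frac{2}{N(\beta N+2-\beta)}.
\end{equation}
The first measures the strength of weak localization, and the second that of the fluctuations of $g/N$. Throughout, primed symbols refer to a second wire with parameters $(N',\beta')$.

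\begin{thm}
\label{thmgeneral}
Let $N,N'\geq1$ and $\beta,\beta'\geq1$ be such that $w\geq w'$ and $\sigma\geq\sigma'$. Then for all $s\geq0$
\begin{equation}
\label{perchannel}
\frac{g_{N,\beta}(s)}{N}\preceq\frac{g_{N',\beta'}(s)}{N'}.
\end{equation}
More generally, for any function
\begin{equation}
\label{deff}
f(T)=e^{-cT}\prod_{i=1}^l(1-b_iT),\hspace{1cm}c\geq0,\quad l\geq0,\quad 0\leq b_i\leq1,
\end{equation}
we have
\begin{equation}
\label{productineq}
\bbE\prod_{k=1}^Nf(T_k(s))^{N'/N}\geq\bbE\prod_{k=1}^{N'}f(T'_k(s)).
\end{equation}
\end{thm}

For fixed $\beta\in[1,2]$, both $w$ and $\sigma$ are nonincreasing in $N$. Letting $c\to0$ in (\ref{perchannel}), we see that $\bbE g_{N,\beta}(s)/N$ is then nondecreasing in $N$. Thus for $\beta=1,2$ the limit in Ohm's law is approached monotonically from below, and one wire conducts on average at least as well as two parallel wires with the same total number of channels.

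Both theorems rest on a positivity property of the backward equation, Theorem \ref{thmmixture}. If the initial datum is $\prod_kf(T_k)$, the solution at any later time is a mixture of product functions of a special form, and the mixing measure does not depend on the number of channels. On each of these products the difference of two DMPK generators has a sign.

To find the mixture we use a Markov chain on partitions that is dual to (\ref{dmpk}). For one channel, this duality is Berezinskii's recursion for the moments of the reflection coefficient \cite{berezinskii}. For $\beta=2$, the jump rates are those of Borodin and Olshanski \cite{bo} with their four parameters set to zero, and we follow their idea of passing from a consistent family of chains to an evolution of measures on the boundary. The limit theorem needed for this step is due to Okounkov and Olshanski \cite{oo}. In the physics literature, a dual evolution for ratios of characteristic polynomials appears in the identification of the DMPK equation with the supersymmetric sigma model \cite{rejaei}.

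The chain is constructed in subsection \ref{secchain} and the mixture in subsection \ref{secmixture}. Subsection \ref{seccompare} contains the proofs of Theorems \ref{thmbeta} and \ref{thmgeneral}. In subsection \ref{secsharp} we show that several natural strengthenings are false.

\section{Comparison of transmission eigenvalue processes}

\subsection{A dual chain on partitions}
\label{secchain}

We work with the reflection eigenvalues $R_k=1-T_k$. They start at $0$ and lie in
\[
W_N=\{z\in\mathbb R^N:1>z_1>\dots>z_N>0\}
\]
at positive times. Put $\theta=\beta/2$ and $\gamma_n=1+\theta(n-1)$, so that $w=(1-\theta)/\gamma_N$ and $\sigma=1/(N\gamma_N)$. With
\[
\vartheta_k=z_k\partial_k,\hspace{1cm}\nabla_{jk}=\frac{\vartheta_j-\vartheta_k}{z_j-z_k},
\]
define the operator in $n$ variables
\begin{equation}
\label{defH}
H_n=\sum_{k=1}^n(1-z_k)^2\partial_k\vartheta_k+\theta\sum_{j\neq k}(1-z_j)(1-z_k)\nabla_{jk},
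\end{equation}
where the second sum runs over ordered pairs. By (\ref{dmpk}), the quadratic variation of $R_k$ grows at rate $2T_k^2R_k/\gamma_N$, and its drift can be rearranged to
\[
\frac1{\gamma_N}\Big(T_k^2+2\theta\sum_{j\neq k}\frac{T_jT_kR_k}{R_k-R_j}\Big).
\]
Hence the generator of $R$ is $H_N/\gamma_N$.

We need two elementary properties of $H_n$. Let $\bbD$ be the open unit disc. If $F$ is symmetric and holomorphic on $\bbD^n$, then $(\vartheta_j-\vartheta_k)F$ vanishes for $z_j=z_k$. Therefore $H_nF$ is holomorphic, and by the Cauchy estimates $F\mapsto H_nF$ is continuous for locally uniform convergence. Secondly, if $F$ is a symmetric polynomial in $M\geq n$ variables, the factors $1-z_k$ in (\ref{defH}) give
\begin{equation}
\label{stable}
(H_MF)(z,1^{M-n})=H_n\left[F(\,\cdot\,,1^{M-n})\right](z).
\end{equation}
Here $1^{M-n}$ stands for $M-n$ arguments equal to $1$. In physical terms, closed channels do not affect the others, apart from a change of the length scale.

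Next we recall some facts on Jack polynomials $P_\kappa(z_1,\dots,z_M)$ with parameter $\theta$, see \cite[Chapter VI]{macdonald}, where $\alpha=1/\theta$, and \cite[Section 2]{oo}. They are indexed by partitions $\kappa_1\geq\dots\geq\kappa_M\geq0$. The rule $P_{\kappa+(1,\dots,1)}=z_1\cdots z_MP_\kappa$ extends them to \emph{signatures}, that is, to arbitrary nonincreasing integer sequences. We write $|\kappa|=\sum_i\kappa_i$, and $\kappa^{\pm i}$ for $\kappa$ with $\kappa_i$ replaced by $\kappa_i\pm1$.
\begin{itemize}
\item[(J1)] $P_\kappa$ is symmetric, homogeneous of degree $|\kappa|$, and has nonnegative coefficients. It satisfies $\caD P_\kappa=d_\kappa P_\kappa$, where
\[
\caD=\sum_k\vartheta_k^2+\theta\sum_{j<k}(z_j+z_k)\nabla_{jk},\hspace{6mm}d_\kappa=\sum_i\kappa_i^2+\theta\sum_{i<j}(\kappa_i-\kappa_j).
\]
\item[(J2)] If $e_r$ is an elementary symmetric polynomial, then $e_rP_\kappa$ is a linear combination of Jack polynomials with nonnegative coefficients. In particular $e_1P_\kappa=\sum_i\psi_i(\kappa)P_{\kappa^{+i}}$ with $\psi_i(\kappa)\geq0$, the sum being over those $i$ for which $\kappa^{+i}$ is a signature.
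\item[(J3)] $P_\kappa(z_1^{-1},\dots,z_M^{-1})=P_{\kappa^*}(z)$, where $\kappa^*=(-\kappa_M,\dots,-\kappa_1)$.
\end{itemize}
We normalize by $\Phi_\kappa=P_\kappa/P_\kappa(1^M)$. For a partition $\kappa$, (J1) implies $|\Phi_\kappa|\leq1$ on the closed unit polydisc.

\begin{lma}
\label{lmachain}
For partitions $\kappa,\mu$ with at most $M$ parts there are numbers $q(\kappa,\mu)\geq0$, vanishing unless $\mu=\kappa^{\pm i}$ for some $i$, such that
\begin{equation}
\label{dualgen}
H_M\Phi_\kappa=\sum_\mu q(\kappa,\mu)(\Phi_\mu-\Phi_\kappa)
\end{equation}
and
\begin{equation}
\label{critical}
\sum_{|\mu|=|\kappa|+1}q(\kappa,\mu)=\sum_{|\mu|=|\kappa|-1}q(\kappa,\mu)=d_\kappa.
\end{equation}
\end{lma}

\begin{proof}
Sorting (\ref{defH}) by degree gives $H_M=H^+-2\caD+H^-$, with
\[
H^+=\sum_kz_k\vartheta_k^2+\theta\sum_{j\neq k}z_jz_k\nabla_{jk},\hspace{8mm}H^-=\sum_kz_k^{-1}\vartheta_k^2+\theta\sum_{j\neq k}\nabla_{jk}.
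\]
We compute $H^+P_\kappa$ by the standard device of taking commutators with $\caD$. Let $\caE=\sum_kz_k\vartheta_k$. Direct calculation gives $[\vartheta_k^2,z_k]=z_k(2\vartheta_k+1)$ and
\begin{align*}
[(z_j+z_k)\nabla_{jk},e_1]&=z_j+z_k,\\
[(z_j+z_k)\nabla_{jk},\caE]&=z_j\vartheta_j+z_k\vartheta_k+4z_jz_k\nabla_{jk}.
\end{align*}
Summing these identities, we obtain
\begin{equation}
\label{commutators}
[\caD,e_1]=2\caE+\gamma_Me_1,\hspace{1cm}[\caD,\caE]=2H^++\gamma_M\caE.
\end{equation}
For any signature, $d_{\kappa^{+i}}-d_\kappa=2\chi_i+\gamma_M$ with $\chi_i=\kappa_i-\theta(i-1)$. By (J1) and (J2), the first identity in (\ref{commutators}) yields $\caE P_\kappa=\sum_i\chi_i\psi_i(\kappa)P_{\kappa^{+i}}$, and then the second yields
\[
H^+P_\kappa=\sum_i\big(\kappa_i-\theta(i-1)\big)^2\,\psi_i(\kappa)P_{\kappa^{+i}}.
\]
The inversion of all variables turns $H^+$ into $H^-$, so by (J3)
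\[
H^-P_\kappa=\sum_i\big(\kappa_i+\theta(M-i)\big)^2\,\psi_{M+1-i}(\kappa^*)P_{\kappa^{-i}}.
\]
The term $i=M$ vanishes when $\kappa_M=0$. Thus only partitions occur if $\kappa$ is a partition, and we can write
\[
H^\pm\Phi_\kappa=\sum_{|\mu|=|\kappa|\pm1}q(\kappa,\mu)\Phi_\mu,\hspace{1cm}q(\kappa,\mu)\geq0.
\]
Since each $\nabla_{jk}\Phi_\kappa$ is a polynomial, the definitions show that $H^+\Phi_\kappa$, $H^-\Phi_\kappa$ and $\caD\Phi_\kappa$ take the same value at $z=1^M$. This proves (\ref{critical}), and (\ref{dualgen}) follows.
\end{proof}

Let $\kappa(t)$ be the continuous-time Markov chain with jump rates $q$. We have $d_\kappa>0$ unless $\kappa=0$. By (\ref{critical}), the successive values of $|\kappa(t)|$ therefore form a simple symmetric random walk stopped at $0$. So the chain almost surely makes finitely many jumps, and
\begin{equation}
\label{ruin}
\bbP\Big(\sup_{t\geq0}|\kappa(t)|>L\Big)\leq\frac{\bbE|\kappa(0)|}{L}\hspace{1cm}(L>0).
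\end{equation}

\subsection{Mixtures of product functions}
\label{secmixture}

Let $\caB$ be the set of power series $\varphi(z)=\sum_{j\geq0}a_jz^j$ with $a_j\geq0$ and $\sum_ja_j\leq1$. With the topology of locally uniform convergence on $\bbD$, it is compact and metrizable. Let $\caS$ consist of those $\varphi\in\caB$ for which
\begin{equation}
\label{defS}
-\log\varphi(1-T)=\int_0^T\!\!\int\frac{\nu(\dd x)}{1-x\tau}\,\dd\tau\hspace{1cm}(0<T<1)
\end{equation}
with a finite positive measure $\nu$ of compact support in $(-\infty,1]$. Let $\caS_K$ be the subset for which $\nu$ can be chosen with mass at most $K$ and support in $[-K/\theta,1]$. Such measures form a weakly compact set, so $\caS_K$ is closed in $\caB$, and $\caS=\bigcup_{K\in\mathbb N}\caS_K$ is a Borel set.

For $f$ as in (\ref{deff}) we put $\varphi_0(z)=f(1-z)$. This function belongs to $\caS$, with $\nu=c\delta_0+\sum_ib_i\delta_{b_i}$.

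We shall use the following part of \cite[Theorem 1.1]{oo}. Let $M$ run through an infinite set of integers, and let $\kappa^M$ be partitions with at most $M$ parts. Suppose that the lengths of the $i$-th row and the $i$-th column of $\kappa^M$, divided by $M$, have finite limits $\hat a_i$ and $\hat b_i$ for each $i$, and that $|\kappa^M|/M\to\hat d<\infty$. Then $\hat c=\hat d-\sum_i(\hat a_i+\hat b_i)\geq0$, and for every $n$
\begin{equation}
\label{oolimit}
\Phi_{\kappa^M}(z,1^{M-n})\longrightarrow\prod_{k=1}^n\varphi(z_k),\hspace{8mm}\varphi(1-T)=e^{-\hat cT}\prod_i\frac{1-\hat b_iT}{(1+\hat a_iT/\theta)^\theta},
\end{equation}
uniformly on the torus $|z_1|=\dots=|z_n|=1$. By the maximum principle the convergence is uniform on $\bbD^n$. As $\hat b_i\leq1$, the limit $\varphi$ lies in $\caS_K$ whenever $\hat d\leq K$, with
\[
\nu=\hat c\,\delta_0+\sum_i\big(\hat b_i\delta_{\hat b_i}+\hat a_i\delta_{-\hat a_i/\theta}\big).
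\]

\begin{thm}
\label{thmmixture}
Fix $\beta\geq1$ and $f$ as in (\ref{deff}). There is a weakly continuous family $(m_t)_{t\geq0}$ of probability measures on $\caB$, with $m_0=\delta_{\varphi_0}$ and $m_t(\caS)=1$, such that for every $n\geq1$ the function
\begin{equation}
\label{mixture}
u_n(t,z)=\int\prod_{k=1}^n\varphi(z_k)\,m_t(\dd\varphi)
\end{equation}
solves $\partial_tu_n=H_nu_n$ on $[0,\infty)\times\bbD^n$. The solution of (\ref{dmpk}) with $n$ channels and $R(0)=z\in W_n\cup\{0\}$ satisfies
\begin{equation}
\label{represent}
\bbE\prod_{k=1}^nf(T_k(s))=u_n(s/\gamma_n,z).
\end{equation}
\end{thm}

\begin{proof}
We first solve the backward equation with the chain in $M\geq n$ variables. We have
\[
\prod_{k=1}^M\varphi_0(z_k)=e^{-cM}e^{ce_1}\prod_{i=1}^l\Big(\sum_{r=0}^M(1-b_i)^{M-r}b_i^re_r\Big)=\sum_\kappa\pi_M(\kappa)\Phi_\kappa(z),
\]
where $\pi_M\geq0$ by (J2). Setting all variables equal shows that $\pi_M$ is a probability distribution under which $|\kappa|$ has generating function $\varphi_0^M$, and hence mean $M\varphi_0'(1)$. Start the chain from $\pi_M$ and put
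\[
u_n^M(t,z)=\bbE\,\Phi_{\kappa(t)}(z,1^{M-n}),\hspace{1cm}z\in\bbD^n.
\]
This function is symmetric, holomorphic in $z$, and bounded by $1$. It is continuous in $t$ uniformly in $z$, because the law of $\kappa(t)$ is continuous in total variation. Since $\varphi_0(1)=1$, its initial value is $\prod_{k\leq n}\varphi_0(z_k)$.

By (\ref{stable}) and (\ref{dualgen}), the generator of the chain maps the function $\kappa\mapsto\Phi_\kappa(z,1^{M-n})$ to $\kappa\mapsto H_n[\Phi_\kappa(\,\cdot\,,1^{M-n})](z)$. For fixed $z\in\bbD^n$ both are bounded in $\kappa$, the second by the Cauchy estimates. We apply Dynkin's formula up to the first time that $|\kappa|$ exceeds $L$, and let $L\to\infty$ by (\ref{ruin}) and dominated convergence. The continuity of $H_n$ allows us to exchange it with the expectation, so
\[
u_n^M(t,z)=u_n^M(0,z)+\int_0^tH_nu_n^M(r,z)\,\dd r.
\]
The integrand is continuous, and thus $\partial_tu_n^M=H_nu_n^M$.

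Now let $R$ be the $n$-channel process started at $z\in W_n\cup\{0\}$. The process $r\mapsto u_n^M((s-r)/\gamma_n,R(r))$ is bounded and continuous on $[0,s]$. By It\^o's formula it is a local martingale on $[\epsilon,s]$ for every $\epsilon>0$. Its expectation is therefore constant, which is (\ref{represent}) with $u_n^M$ in place of $u_n$. In particular $u_n^M(t,\cdot)$ is independent of $M$ on $W_n$, and by analyticity on all of $\bbD^n$. We call this function $u_n$.

To obtain (\ref{mixture}) we let $M\to\infty$. Define $\varphi^M_\kappa=\Phi_\kappa(\,\cdot\,,1^{M-1})\in\caB$. We claim that for fixed $K$ and $n$
\begin{equation}
\label{uniform}
\max_{|\kappa|\leq KM}\left(\mathrm{dist}(\varphi_\kappa^M,\caS_K)+\sup_{z\in\bbD^n}\Big|\Phi_\kappa(z,1^{M-n})-\prod_{k=1}^n\varphi_\kappa^M(z_k)\Big|\right)\longrightarrow0.
\end{equation}
Indeed, by a diagonal argument, any sequence of partitions with $|\kappa^M|\leq KM$ and $M\to\infty$ has a subsequence to which (\ref{oolimit}) applies. Along it, both terms tend to zero.

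Fix $t$, and let $m_t$ be a weak limit point of the laws of $\varphi^M_{\kappa(t)}$ on the compact space $\caB$. By (\ref{ruin}), $\bbP(|\kappa(t)|>KM)\leq\varphi_0'(1)/K$ for all $M$. Together with (\ref{uniform}) and the closedness of $\caS_K$, this gives
\[
m_t(\caS_K)\geq1-\frac{\varphi_0'(1)}K,\hspace{8mm}\Big|u_n(t,z)-\int\prod_{k=1}^n\varphi(z_k)\,m_t(\dd\varphi)\Big|\leq\frac{2\varphi_0'(1)}K.
\]
Letting $K\to\infty$, we find $m_t(\caS)=1$ and (\ref{mixture}) for all $n$.

Finally, the constants and the functions $\varphi\mapsto\prod_{k\leq n}\varphi(z_k)$, with $n\geq1$ and $z_k\in[0,1)$, span a real algebra that separates the points of $\caB$. By the Stone--Weierstrass theorem, (\ref{mixture}) determines $m_t$. Hence $m_0=\delta_{\varphi_0}$, and the continuity of all $u_n$ in $t$ implies the weak continuity of $m_t$.
\end{proof}

\subsection{Comparison of two wires}
\label{seccompare}

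We now compute $H_n$ on a product function. Let $\varphi\in\caS$ with measure $\nu$, let $z\in(0,1)^n$, and write $T_k=1-z_k$. Define
\[
X=-\sum_{k=1}^n\log\varphi(z_k),\hspace{8mm}\xi_k(x)=\frac{T_k}{1-xT_k},\hspace{8mm}\bar\xi=\frac1n\sum_{k=1}^n\xi_k,
\]
and
\begin{equation}
\label{defQ}
\begin{gathered}
Q_0=n\int(1-x)\,\bar\xi^{\,2}\,\nu(\dd x),\hspace{1cm}Q_1=\int(1-x)\sum_{k=1}^n(\xi_k-\bar\xi)^2\,\nu(\dd x),\\
Q_2=\sum_{k=1}^nz_k\Big(\int\xi_k\,\nu(\dd x)\Big)^2.
\end{gathered}
\end{equation}
Since $\nu$ is supported in $(-\infty,1]$, all of $X,Q_0,Q_1,Q_2$ are nonnegative.

\begin{lma}
\label{lmaproduct}
For every $p>0$,
\begin{equation}
\label{Hproduct}
H_ne^{-pX}=p\,e^{-pX}\big(\gamma_nQ_0+(1-\theta)Q_1+pQ_2\big).
\end{equation}
The $Q_i$ and the $z$-derivatives of $X$ of order at most two extend to continuous functions of $(z,\varphi)\in(0,1)^n\times(\caB\setminus\{0\})$. For $\varphi\in\caS$ and $z$ in a compact subset of $(0,1)^n$ they are bounded in absolute value by $C(1+X)^2$, where $C$ does not depend on $\varphi$.
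\end{lma}

\begin{proof}
Let $h=\log\varphi$. By (\ref{defS}),
\[
\eta_k:=T_kh'(z_k)=\int\xi_k\,\nu(\dd x),\hspace{1cm}z_kh'(z_k)=\int\frac{1-T_k}{1-xT_k}\,\nu(\dd x).
\]
Taking divided differences in the second formula, we get
\begin{equation}
\label{gram}
G_{jk}:=T_jT_k\,\frac{z_jh'(z_j)-z_kh'(z_k)}{z_j-z_k}=\int(1-x)\,\xi_j\xi_k\,\nu(\dd x).
\end{equation}
If $z_j=z_k$, and in particular for $j=k$, the quotient is read as a derivative. From (\ref{defH}),
\[
H_ne^{-pX}=e^{-pX}\Big(p\sum_kG_{kk}+p\theta\sum_{j\neq k}G_{jk}+p^2\sum_kz_k\eta_k^2\Big).
\]
Now $\sum_{j,k}G_{jk}=nQ_0$ and $\sum_kG_{kk}=Q_0+Q_1$, which proves (\ref{Hproduct}).

Every nonzero $\varphi\in\caB$ is positive on $(0,1)$. The continuity statement thus follows from the expressions of $\eta_k$ and $G_{jk}$ in terms of $h$.

For the bounds, note that $z_k(1-x\tau)\leq1-xT_k$ whenever $0\leq\tau\leq T_k$ and $x\leq1$. So (\ref{defS}) gives $z_k\eta_k\leq-h(z_k)\leq X$. Moreover $(1-x)\xi_k\leq1$, and hence $0\leq G_{kk}\leq\eta_k$. This bounds the $Q_i$ and $h'(z_k)$. The identity $G_{kk}=T_k^2(h'(z_k)+z_kh''(z_k))$ then bounds $h''(z_k)$.
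\end{proof}

For the rest of this subsection, $m_t$ and $u_n$ are given by Theorem \ref{thmmixture} for the index $\beta'$ of the \emph{second} wire, and $H_n'$ is the operator (\ref{defH}) with $\theta'=\beta'/2$. The quantities $X$ and $Q_i$ are formed with $n=N$ variables. For $p>0$ let
\begin{equation}
U_p(t,z)=\int\prod_{k=1}^N\varphi(z_k)^p\,m_t(\dd\varphi),\hspace{1cm}z\in[0,1)^N.
\end{equation}
For integer $p$, this is $u_{pN}$ at the point where each $z_k$ is repeated $p$ times. The next lemma allows the multiplicity $p$ to be fractional.

\begin{lma}
\label{lmafractional}
For every $p>0$, the function $U_p$ is bounded and continuous on $[0,\infty)\times[0,1)^N$. On $[0,\infty)\times(0,1)^N$ it is of class $C^{1,2}$, its $z$-derivatives may be taken under the integral, and
\begin{equation}
\label{dtU}
\partial_tU_p=p\int e^{-pX}\Big(\big(1+\theta'(pN-1)\big)Q_0+(1-\theta')Q_1+Q_2\Big)\,m_t(\dd\varphi).
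\end{equation}
\end{lma}

\begin{proof}
The integrand defining $U_p$ is bounded and jointly continuous on $[0,1)^N\times\caB$, and $m_t$ is weakly continuous. This gives the first assertion.

By Lemma \ref{lmaproduct}, the functions $e^{-pX}Q_i$ and the first two $z$-derivatives of $e^{-pX}$ are bounded on $\caS$, locally uniformly in $z\in(0,1)^N$. So we may differentiate in $z$ under the integral. These functions are also jointly continuous where $\varphi\neq0$, and all $m_t$ are concentrated on $\caS\subset\caB\setminus\{0\}$. By the continuous mapping theorem, their integrals are continuous in $(t,z)$.

It remains to prove (\ref{dtU}) in integrated form. Fix $t$ and $z$, and let $\Psi(p)$ be $U_p(t,z)-U_p(0,z)$ minus the integral over $[0,t]$ of the right side of (\ref{dtU}). Suppose first that $p$ is a positive integer. Repeating each coordinate $p$ times multiplies each of $X,Q_0,Q_1,Q_2$ by $p$. Hence the equation $\partial_tu_{pN}=H'_{pN}u_{pN}$, together with (\ref{Hproduct}) for $pN$ variables and exponent one, gives $\Psi(p)=0$.

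By the bounds of Lemma \ref{lmaproduct}, $\Psi$ extends holomorphically to $\mathrm{Re}\,p>0$, and $\Psi(p)/(1+p)^2$ is bounded on each half-plane $\mathrm{Re}\,p\geq\epsilon>0$. A bounded holomorphic function on a right half-plane that vanishes at all large integers is zero, by Carlson's theorem \cite[\S5.8]{titchmarsh}. Thus $\Psi\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmgeneral}]
Take $p=N'/N$, and write $\gamma=1+\theta(N-1)$ and $\gamma'=1+\theta'(N'-1)$. Define
\[
\Delta(t,z)=\Big(\frac1\gamma H_N-\frac1{\gamma'}\partial_t\Big)U_p(t,z).
\]
We insert (\ref{Hproduct}) and (\ref{dtU}). The terms with $Q_0$ cancel, and $p/\gamma-1/\gamma'=N'(\sigma-\sigma')$. Therefore
\begin{equation}
\label{Delta}
\Delta(t,z)=p\int e^{-pX}\Big((w-w')\,Q_1+N'(\sigma-\sigma')\,Q_2\Big)\,m_t(\dd\varphi)\geq0.
\end{equation}

Let $s>0$, let $R$ be the reflection eigenvalue process of the first wire, and set
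\[
Z(r)=U_p\big((s-r)/\gamma',R(r)\big),\hspace{1cm}0\leq r\leq s.
\]
This process is bounded and continuous. Its final value is $Z(s)=\prod_kf(T_k(s))^p$. By (\ref{represent}), its initial value is
\[
Z(0)=\int\varphi(0)^{N'}m_{s/\gamma'}(\dd\varphi)=\bbE\prod_{k=1}^{N'}f(T_k'(s)).
\]
Exhaust $W_N$ by an increasing sequence of relatively compact open sets. For $0<\epsilon<s$, let $\tau_j$ be the first time $r\geq\epsilon$ at which $R(r)$ is outside the $j$-th set, capped at $s$. Almost surely $\tau_j=s$ for large $j$. By It\^o's formula,
\[
\bbE Z(\tau_j)-\bbE Z(\epsilon)=\bbE\int_\epsilon^{\tau_j}\Delta\big((s-r)/\gamma',R(r)\big)\,\dd r.
\]
We let $j\to\infty$ and then $\epsilon\to0$, using bounded convergence on the left and monotone convergence on the right. The result is
\begin{equation}
\label{duhamel}
\bbE\prod_{k=1}^Nf(T_k(s))^p-\bbE\prod_{k=1}^{N'}f(T'_k(s))=\bbE\int_0^s\Delta\big((s-r)/\gamma',R(r)\big)\,\dd r\geq0.
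\end{equation}
This is (\ref{productineq}). The choice $f(T)=e^{-cT/N'}$ gives (\ref{perchannel}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmbeta}]
For $N'=N\geq2$ and $\beta<\beta'$ we have $w>w'$ and $\sigma>\sigma'$. So (\ref{Delta}) and (\ref{duhamel}) hold with $p=1$, and
\begin{equation}
\label{Delta1}
\Delta=\big(H_N/\gamma-H_N'/\gamma'\big)u_N.
\end{equation}
Let $V(z)=\sum_k(z_k-\bar z)^2$, where $\bar z$ is the mean of the $z_k$. Since $R(s)\in W_N$, we have $V(R(s))>0$ almost surely.

Take first $f(T)=e^{-cT}$. Then $\varphi_0$ has the measure $\nu=c\delta_0$, and (\ref{Delta}) gives
\[
\Delta(0,z)\geq(w-w')\,c\,e^{-cN}V(z).
\]
The integrand in (\ref{duhamel}) is thus nonnegative, continuous on $(0,s]$, and positive at $r=s$. This proves (\ref{laplaceineq}).

For the mean, take $f(T)=1-bT$ with $0\leq b\leq1$. By (\ref{represent}), for $z\in W_N$ the function $u_N(t,z)$ is a polynomial in $b$ of degree at most $N$, with constant term $1$. By Lagrange interpolation, its coefficients are fixed linear combinations of the functions $u_N$ for $N+1$ values of $b$, so they have the same regularity. Hence (\ref{Delta1}) has the form
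\[
\Delta=b\Delta_1+\dots+b^N\Delta_N,
\]
with $\Delta_j$ continuous on $[0,\infty)\times W_N$. From (\ref{Delta}) we get $\Delta_1\geq0$. At $t=0$ we have $\nu=b\delta_b$, so $Q_1=bV+\caO(b^2)$ and $Q_2=\caO(b^2)$. It follows that $\Delta_1(0,z)=(w-w')V(z)$. We divide (\ref{duhamel}) by $b$ and let $b\to0$. By Fatou's lemma,
\[
\bbE\, g_{N,\beta'}(s)-\bbE\, g_{N,\beta}(s)\geq\bbE\int_0^s\Delta_1\big((s-r)/\gamma',R(r)\big)\,\dd r.
\]
The right side is positive for the same reason as before.
\end{proof}

\subsection{Short wires and the limits of the comparison}
\label{secsharp}

The parameters $w$ and $\sigma$ are already visible in short wires.

\begin{lma}
\label{lmashort}
Fix $N\geq1$, $\beta\geq1$ and $c>0$, and write $g=g_{N,\beta}(s)$. As $s\to0$,
\begin{align}
\bbE\,\frac gN&=\frac1{1+s}-\frac{w+\sigma-w\sigma}{3}\,s^3+\caO(s^4),\label{shortmean}\\
\bbE\Big(1-\frac gN\Big)^2&=(1+\sigma)s^2+\caO(s^3),\hspace{1cm}\bbE\Big(1-\frac gN\Big)^3=\caO(s^3),\label{shortmoments}\\
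\bbE\,e^{-cg/N}&=e^{-c}\Big(1+c(s-s^2)+\frac{c^2}2(1+\sigma)s^2\Big)+\caO(s^3).\label{shortlaplace}
\end{align}
\end{lma}

\begin{proof}
The generator $\mathcal L=H_N/\gamma_N$ preserves symmetric polynomials and lowers degrees by at most one. By Dynkin's formula and induction, a symmetric polynomial in $R(s)$ with no terms of degree less than $j$ has expectation $\caO(s^j)$. For $S_j=\sum_kz_k^j$, (\ref{defH}) gives
\[
\mathcal LS_1=\frac{(N-S_1)^2}N+w\Big(S_2-\frac{S_1^2}N\Big),
\]
and, up to terms of degree at least two, $\mathcal LS_1^2=2N(1+\sigma)S_1$ and $\mathcal LS_2=4S_1$. Evaluating at $R(s)$, we find $\bbE S_1=Ns+\caO(s^2)$ and then
\[
\bbE S_1^2=N^2(1+\sigma)s^2+\caO(s^3),\hspace{1cm}\bbE S_2=2Ns^2+\caO(s^3).
\]
Since $S_1=N-g$, this proves (\ref{shortmoments}) and $\mathrm{Var}(g/N)=\sigma s^2+\caO(s^3)$. The formula for $\mathcal LS_1$ now shows that $y=\bbE g/N$ satisfies
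\[
\frac{\dd y}{\dd s}=-y^2-\big(\sigma+w(1-\sigma)\big)s^2+\caO(s^3),\hspace{1cm}y(0)=1,
\]
which gives (\ref{shortmean}). Expanding $e^{cS_1/N}$ to second order gives (\ref{shortlaplace}).
\end{proof}

By (\ref{shortlaplace}) and (\ref{shortmean}), the relation (\ref{perchannel}) can hold for all $s$ only if
\begin{equation}
\label{necessary}
\sigma\geq\sigma'\hspace{6mm}\mbox{and}\hspace{6mm}w+\sigma-w\sigma\geq w'+\sigma'-w'\sigma'.
\end{equation}
So the hypothesis on $\sigma$ in Theorem \ref{thmgeneral} is necessary. We do not know whether the hypothesis on $w$ can be weakened to the second condition in (\ref{necessary}).

The monotonicity in $N$ stops exactly at $\beta=2$. Indeed,
\[
w+\sigma-w\sigma=\frac{1-\theta}{\gamma_N}+\frac\theta{\gamma_N^2},
\]
and for $\theta>1$ this is strictly increasing in $\gamma_N$ once $\gamma_N>2\theta/(\theta-1)$. For every $\beta>2$ and all large $N$, a sufficiently short wire with $N+1$ channels therefore has a smaller mean conductance per channel than one with $N$ channels.

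The Laplace transform order in Theorem \ref{thmbeta} cannot be replaced by stochastic domination. Suppose that $Y=1-g_{N,\beta}(s)/N$ and $Y'=1-g_{N,\beta'}(s)/N$ could be coupled with $Y\geq Y'$ for arbitrarily small $s$. By the Cauchy--Schwarz inequality and Lemma \ref{lmashort},
\[
\bbE(Y^2-Y'^2)\leq\big(\bbE(Y-Y')\big)^{1/2}\big(4\,\bbE Y^3\big)^{1/2}=\caO(s^3).
\]
But the left side equals $(\sigma-\sigma')s^2+\caO(s^3)$, with $\sigma>\sigma'$.

\medskip
\remark{}Theorem \ref{thmbeta} compares $\beta=2$ and $\beta=4$ at equal $N$. A magnetic field applied to a wire with spin-orbit scattering also lifts the Kramers degeneracy, so that $(N,4)$ is replaced by $(2N,2)$, see \cite{beenakker}. For these two wires, $\sigma$ equals $1/(N(2N-1))$ and $1/(4N^2)$, while $w+\sigma-w\sigma$ equals $(3-2N)/(2N-1)^2$ and $1/(4N^2)$. For $N\geq2$, condition (\ref{necessary}) then fails in both directions. Hence, unlike the passage from $\beta=1$ to $\beta=2$, this transition does not order the conductances per channel in the Laplace transform sense for all lengths.

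\end{document}
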